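\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\idf}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\lo}{\underline{\Delta}}
\newcommand{\up}{\overline{\Delta}}
\newcommand{\var}{\operatorname{Var}}

\begin{document}

\title{Efficient large deviation estimation:\\ a general criterion and the cost of finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
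\maketitle

\begin{abstract}
Guyader and Touchette characterized asymptotically efficient importance sampling by a typicality condition and a steepness condition, assuming joint large deviation principles, a moment bound and a unique concentration point. We remove these assumptions, turn the criterion into an identity for the efficiency gap, and extend it from one sampler to convex classes of bounded log-densities. We then apply it to samplers with memory $k$, that is, time-inhomogeneous Markov chains of order $k$, when the observable is a mean of i.i.d.\ vectors with all exponential moments and the rare set is regular. An efficient sampler with bounded memory exists only if the exponential tilting is efficient. On a finite alphabet, the tilting is then the only one, up to subexponential factors. If the set has a $C^2$ boundary near its most likely points, the smallest asymptotic gap is $(\Gamma+o(1))/k$ as $k\to\infty$, where $\Gamma$ is the maximum over these points of $\frac14\sum_j\arcsin^2((2\rho_j-1)_+)$ and the $\rho_j$ are the curvatures of the boundary relative to the level surface of the rate function.
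\end{abstract}

\section{Introduction}

Importance sampling (IS) estimates an exponentially small probability by simulating a modified process and reweighting the outcomes. The modified process, or sampler, is asymptotically efficient when a subexponential number of runs gives a bounded relative variance \cite{bucklew}.

The classical theory concerns the exponential tilting. It is efficient when the rare set has a dominating point \cite{sb}, and it is then the only efficient choice among fixed i.i.d.\ or homogeneous Markov samplers, under regularity conditions \cite{bns,sadowsky93}. Necessary and sufficient conditions for the efficiency of one tilting are known \cite{sadowsky96,dm}, and they can fail for nonconvex sets \cite{gw}. The usual remedies are mixtures of tiltings \cite{sb,chanlai} and feedback on the running sum \cite{dw}. In both, the law of the next variable depends on the entire past.

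Guyader and Touchette \cite{gt} obtained a criterion for a general sampler from the joint large deviations of the observable and the likelihood factor. It tests one sequence of samplers whose joint rate function exists and is known. It does not say whether a given class contains an efficient sampler, or how close to efficiency the class comes. They point to higher-order Markov chains as a possible source of new efficient samplers. More recent work gives entropy conditions and bounds for i.i.d.\ samplers \cite{logacc,bals} and sharp prefactors for Gaussian models \cite{li}. Sample sizes under criteria weaker than the variance are studied in \cite{cd,bai,beh}; we do not consider such criteria.

We recall the setting in Sec.~\ref{secis} and strengthen the theorem of \cite{gt} in Sec.~\ref{secresults}, in three steps. Theorem~\ref{thmgen} shows, with no large deviation or moment assumption, that the efficiency gap is the smallest sum of a typicality defect and a steepness defect. It also gives the best gap in a convex class of bounded log-densities. The next two steps concern means of light-tailed i.i.d.\ vectors and regular sets. Theorem~\ref{thmbdd} makes the criterion explicit for Markov samplers of any fixed order, with kernels that may depend on time and on the horizon: none is efficient unless the tilting is. Theorem~\ref{thmsharp}, our main result, gives the limit of $k$ times the best gap at order $k$, for sets that are $C^2$ near their most likely points. We know of no earlier rate for this gap. Examples follow in Sec.~\ref{secex}.

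Theorem~\ref{thmgen} is elementary. It rests on the Gibbs variational principle, in the form familiar for R\'enyi divergences \cite{veh} and used for IS in \cite{dw}, and on the minimax argument of Fan \cite{fan}. Most of the work is in Theorem~\ref{thmsharp}. Its proof borrows from prediction theory the device of averaging over window lengths \cite{yb,hjw}. The extremal polynomial behind the constant is the equal-phase polynomial of quantum signal processing, whose logarithmic integral is an instance of the nonlinear Plancherel identity \cite{amt}.

\section{Importance sampling of large deviations}
\label{secis}

\subsection{Asymptotic efficiency}

For each $n$, let $P_n$ be a probability measure, $M_n$ an observable and $A_n=\{M_n\in B\}$ an event of probability $p_n>0$. As in \cite{gt}, a \emph{sampler} is a probability measure $Q_n$ equivalent to $P_n$. Its likelihood factor is $L_n=dP_n/dQ_n$ and its \emph{action} is $W_n=-\frac1n\log L_n$. The IS estimator averages independent copies of $L_n\idf_{A_n}$ drawn under $Q_n$. We define the \emph{efficiency gap}
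\be
\Delta_n(Q_n)=\frac1n\log\frac{\EX_Q[L_n^2\idf_{A_n}]}{p_n^2}\in[0,\infty].
\ee
The relative variance of one run is $e^{n\Delta_n}-1$, and $Q_n$ is \emph{asymptotically efficient} if $\Delta_n(Q_n)\to0$. This is the definition of \cite{gt} when $-\frac1n\log p_n$ has a finite limit.

\subsection{The joint large deviation criterion}
\label{secgt}

The main theorem of \cite{gt} has four hypotheses.
\begin{enumerate}
\item[(H1)] Under $P_n$, $M_n$ satisfies the large deviation principle (LDP) with a good rate function, for which $B$ is a continuity set of finite rate.
\item[(H2)] For some $\delta>0$, $\limsup_n\frac1n\log\EX_Q[L_n^{2+\delta}\idf_{M_n\in\bar B}]<\infty$.
\item[(H3)] $(M_n,W_n)$ satisfies the LDP under $P_n$ and $Q_n$, with good rate functions $J_P$ and $J_Q$ having the same domain, and $B\times\reals$ is a continuity set for $2w+J_Q(m,w)$.
\item[(H4)] $J_Q$ has a unique zero $(m^*,w^*)$.
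\end{enumerate}
With $I_Q^B(w)=\inf_{m\in\bar B}J_Q(m,w)$, it states that $Q_n$ is asymptotically efficient if and only if $I_Q^B(w^*)=0$ (typicality) and $-2\in\partial I_Q^B(w^*)$ (steepness).

\subsection{Sample means and samplers with memory}

Our explicit results concern the following model.

\begin{assumption}\label{a1}
$P_n=\mu^{\otimes n}$ and $M_n=\frac1n\sum_{i=1}^nX_i$. The law $\mu$ on $\reals^d$ is not carried by an affine hyperplane, and $\lambda(\theta)=\log\int e^{\theta\cdot x}\mu(dx)$ is finite for all $\theta\in\reals^d$.
\end{assumption}

Let $I$ be the Legendre--Fenchel transform of $\lambda$, and $\cC$ the interior of the convex hull of the support of $\mu$. On $\cC$, the function $I$ is smooth with positive definite Hessian $I''$. For $z\in\cC$ put
\be
\theta_z=\nabla I(z),\qquad \tau_z(m)=I(z)+\theta_z\cdot(m-z),\qquad \mu_z(dx)=e^{\tau_z(x)}\mu(dx).
\ee
The law $\mu_z$ has mean $z$ and covariance $I''(z)^{-1}$. The \emph{exponential tilting} $\mu_z^{\otimes n}$ has action $\tau_z(M_n)$.

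\begin{assumption}\label{a2}
$B$ is a Borel set with $c=\inf_BI\in(0,\infty)$, and $K=\{I\le c\}\subset\cC$. Every $m\in\bar B$ with $I(m)<\infty$ is a limit of points $m_j\in B^\circ$ such that $I(m_j)\to I(m)$.
\end{assumption}

The inclusion $K\subset\cC$ is automatic if $\mu$ has a density. Moving the $m_j$ slightly towards the mean of $\mu$, we may take them in $\cC$. By Cram\'er's theorem \cite{dz}, $-\frac1n\log p_n\to c$. The set $K$ is compact and convex, with smooth boundary $\Sigma=\{I=c\}$. The \emph{minimizers} of $I$ on $\bar B$ form the nonempty compact set $\cZ=\bar B\cap\Sigma$.

Write $x_i^j=(x_i,\dots,x_j)$. A sampler has \emph{memory $k$} if
\be
Q_n(dx_1^n)=\prod_{i=1}^nq_{n,i}(x_i\mid x_{i-k}^{i-1})\,\mu(dx_i),
\ee
where nonpositive indices are omitted and the $q_{n,i}$ are arbitrary positive transition densities. No LDP needs to hold for such samplers. We let $\Delta_{n,k}$ be the infimum of their gaps and set
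\be
\lo_k=\liminf_{n\to\infty}\Delta_{n,k},\qquad \up_k=\limsup_{n\to\infty}\Delta_{n,k}.
\ee

\section{Entropy approach to asymptotic efficiency}
\label{secresults}

We write $D(\nu\|P)$ for the relative entropy. The properties (E1)--(E5) quoted below are collected in Appendix~\ref{appent}.

\subsection{General criterion}

Let $\pi_n=P_n(\cdot\mid A_n)$, and let $\cP_n$ be the set of probability measures $\nu$ with $\nu(A_n)=1$ and $D(\nu\|P_n)<\infty$. We replace $I_Q^B$ by a function that always exists:
\be
I_n^B(w)=\inf\Big\{\tfrac1nD(\nu\|Q_n):\ \nu\in\cP_n,\ W_n\in L^1(\nu),\ \EX_\nu[W_n]=w\Big\}.
\ee
Where it is finite, define the \emph{steepness defect}
\be
S_n(w)=\sup_{v\in\reals}\big\{I_n^B(w)-2(v-w)-I_n^B(v)\big\}\ge0,
\ee
which vanishes exactly when $-2\in\partial I_n^B(w)$. For a bounded measurable function $V$, let $Q^V=e^VP_n/\EX_P[e^V]$.

\begin{theorem}\label{thmgen}
Assume only that $p_n>0$.

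\emph{(a)} Every sampler satisfies
\be\label{eqid}
\Delta_n(Q_n)=\inf_{w:\,I_n^B(w)<\infty}\big\{I_n^B(w)+S_n(w)\big\}.
\ee
Hence $Q_n$ is asymptotically efficient if and only if there are numbers $w_n$ with $I_n^B(w_n)\to0$ (typicality) and $S_n(w_n)\to0$ (steepness).

\emph{(b)} If $\cV$ is a nonempty convex set of bounded measurable functions, then
\be\label{eqminimax}
\inf_{V\in\cV}\Delta_n(Q^V)=\frac1n\sup_{\nu\in\cP_n}\Big\{\inf_{V\in\cV}D(\nu\|Q^V)-2D(\nu\|\pi_n)\Big\}.
\ee
\end{theorem}

\begin{proof}
(a) For real $t$,
\be\label{eqgibbs}
\lambda_n(t):=\frac1n\log\EX_Q[e^{ntW_n}\idf_{A_n}]=\sup_w\{tw-I_n^B(w)\}.
\ee
Jensen's inequality gives ``$\ge$''. For ``$\le$'', take $\nu$ proportional to $e^{ntW_n}Q_n$ on $A_n\cap\{|W_n|\le a\}$ and let $a\to\infty$. It follows that $S_n(w)=I_n^B(w)+2w+\lambda_n(-2)$. The right-hand side of \eqref{eqid} is therefore
\[
\lambda_n(-2)+2\inf_w\{w+I_n^B(w)\}=\lambda_n(-2)-2\lambda_n(-1)=\Delta_n(Q_n).
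\]
The criterion follows because both terms in \eqref{eqid} are nonnegative.

(b) For $\nu\in\cP_n$ we have $D(\nu\|\pi_n)=D(\nu\|P_n)+\log p_n$. The function
\[
\Phi(\nu,V)=D(\nu\|Q^V)-2D(\nu\|P_n)=\log\EX_P[e^V]-\EX_\nu[V]-D(\nu\|P_n)
\]
is concave in $\nu$ and convex in $V$. By the Gibbs principle, $\sup_\nu\Phi(\nu,V)$ is the logarithm of the second moment under $Q^V$. So it suffices to show that $\inf_V\sup_\nu\Phi\le a$ whenever $a>\sup_\nu\inf_V\Phi$.

As sets of densities in $L^1(P_n)$, the sets $\{\nu\in\cP_n:\Phi(\nu,V)\ge a\}$ are closed, convex and uniformly integrable, hence weakly compact. Their intersection over $V$ is empty, so it is already empty over some $V_1,\dots,V_m$. The convex set
\[
\{t\in\reals^m:\ \text{for some }\nu,\ t_j\le\Phi(\nu,V_j)\text{ for all }j\}
\]
thus misses $(a,\infty)^m$. Separating the two gives probability weights $\alpha_j$ with $\sum_j\alpha_j\Phi(\nu,V_j)\le a$ for all $\nu$. By convexity, $\sup_\nu\Phi(\nu,\sum_j\alpha_jV_j)\le a$.
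\end{proof}

The theorem of \cite{gt} is the limiting form of part (a). Under (H1)--(H3), it is shown in \cite[Sec.~III]{gt} that $J_P=J_Q+w$ and that $\lambda_n(t)\to\sup_w\{tw-I_Q^B(w)\}$ for $t=-1,-2$. Thus \eqref{eqid} holds in the limit, with $I_Q^B$ in place of $I_n^B$, and the infimum is attained because $J_P$ is good. It is zero if and only if both defects vanish at one point, which is $w^*$ under (H4).

Without (H2), no criterion can be based on $J_P$ and $J_Q$ alone. Take $\mu=\mathcal N(0,1)$ and $B=[1,\infty)$. Multiply the density of the efficient sampler $\mu_1^{\otimes n}$ by $e^{-n^4}$ on $\{M_n\ge n\}$ and renormalize. Both rate functions are unchanged, but $\Delta_n\to\infty$.

\subsection{The dual problem for samplers with memory}

Assumptions~\ref{a1} and \ref{a2} hold from now on. For random elements $U,Y$, let $D(U\mid Y\,\|\,\mu)$ be the average relative entropy of the conditional law of $U$ given $Y$ with respect to $\mu$. If $X_1^n$ has law $\nu$, put
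\be
D_k(\nu)=\sum_{i=1}^nD(X_i\mid X_{i-k}^{i-1}\,\|\,\mu)\le D(\nu\|P_n).
\ee

\begin{lemma}\label{lemdual}
For all $n$ and $k$,
\be\label{eqdual}
n\Delta_{n,k}=-2\log p_n-\inf_{\nu\in\cP_n}\{D(\nu\|P_n)+D_k(\nu)\}.
\ee
Moreover, for any laws $\nu_n$ with $\nu_n(A_n)\to1$,
\be\label{eqtest}
\lo_k\ge2c-\limsup_{n\to\infty}\tfrac1n\{D(\nu_n\|P_n)+D_k(\nu_n)\}.
\ee
\end{lemma}

\begin{proof}
Let $Q_n$ have memory $k$ and let $\nu\in\cP_n$. By (E3), $\EX_\nu[\log q_{n,i}]$ is at most the $i$th term of $D_k(\nu)$. Jensen's inequality then gives
\[
\log\EX_Q[L_n^2\idf_{A_n}]=\log\EX_P[L_n\idf_{A_n}]\ge-D_k(\nu)-D(\nu\|P_n),
\]
which is ``$\ge$'' in \eqref{eqdual}.

For the converse, let $\cV$ consist of the sums of bounded functions of at most $k+1$ consecutive variables. Each $Q^V$ has memory $k$. Given bounded functions $v_i(x_{i-k}^i)$, the function $V=\sum_i(v_i-\log\int e^{v_i}\mu(dx_i))$ belongs to $\cV$ and has $\EX_P[e^V]=1$. By Jensen's inequality and (E3), the supremum of $\EX_\nu[V]$ over the $v_i$ is at least $D_k(\nu)$. Hence $\inf_VD(\nu\|Q^V)\le D(\nu\|P_n)-D_k(\nu)$, and \eqref{eqminimax} gives ``$\le$''.

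Finally, let $\nu_n'=\nu_n(\cdot\mid A_n)$ and let $h_n\to0$ be the Shannon entropy of $\idf_{A_n}$ under $\nu_n$. By (E1), adding $\idf_{A_n}$ to the conditioning raises each term of $D_k$ by at most $h_n$. Thus $\nu_n(A_n)D_k(\nu_n')\le D_k(\nu_n)+nh_n$, and likewise for $D(\cdot\|P_n)=D_n$. Inserting $\nu_n'$ in \eqref{eqdual} proves \eqref{eqtest}.
\end{proof}

For upper bounds we pass to stationary processes $X=(X_i)_{i\in\mathbb Z}$. Define
\be
\cD_j(X\|\mu)=D(X_0\mid X_{-j}^{-1}\,\|\,\mu),\qquad \cD_\infty=\sup_j\cD_j.
\ee
We omit the reference law when it is $\mu$. We write $\cD_j(X\mid J)$ when a variable $J$ is added to the conditioning, in which case the reference law may depend on $J$. A pair $(m,X)$ is \emph{stationary with mean $m$} if its law is invariant under shifts of $X$, $X_0$ is integrable and $\EX[X_0\mid m]=m$. It is \emph{admissible} if, in addition, $m\in\bar B$ almost surely.

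\begin{lemma}\label{lemstat}
We have $\up_k\le2c-\inf\{\cD_\infty(X)+\cD_k(X)\}$, the infimum being over admissible pairs.
\end{lemma}

\begin{proof}
Work along a subsequence on which $\Delta_{n,k}\to\up_k$, and let $X_1^n$ have a law $\nu_n$ within $1$ of the infimum in \eqref{eqdual}. Extend it to $\mathbb Z$ by independent variables of law $\mu$. Set $X'_i=X_{U+i}$, where $U$ is independent and uniform on $\{1,\dots,n\}$. Then $\EX[X_0'\mid M_n]=M_n$, and shifting $X'$ by one step changes the law of $(M_n,X')$ by at most $1/n$ in total variation. By convexity, for every $j$,
\[
D(X_0'\mid X'_{-j},\dots,X'_{-1}\,\|\,\mu)\le\tfrac1nD_j(\nu_n)\le\tfrac1nD(\nu_n\|P_n)=O(1).
\]
By (E3), $X_0'$ is uniformly integrable, and hence so is $M_n$. A subsequence of $(M_n,X')$ therefore converges in law to an admissible pair $(m,X)$. Lower semicontinuity gives $\cD_j(X)+\cD_k(X)\le2c-\up_k$ for every $j$.
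\end{proof}

\subsection{Efficiency with bounded memory}

\begin{theorem}\label{thmbdd}
Under Assumptions~\ref{a1} and \ref{a2}, the following are equivalent:
\begin{enumerate}
\item[\emph{(i)}] $\lo_k=0$ for some finite $k$;
\item[\emph{(ii)}] some $z\in\cZ$ satisfies $I(m)+\tau_z(m)\ge2c$ for all $m\in\bar B$;
\item[\emph{(iii)}] $\mu_z^{\otimes n}$ is asymptotically efficient for some $z\in\cZ$.
\end{enumerate}
When they hold, $\cZ=\{z\}$. If $z\in\cZ$, $m\in\bar B\cap\cC$ and $\delta=2c-I(m)-\tau_z(m)>0$, then
\be\label{eqexplow}
\lo_k\ge\frac{\delta^2}{4\chi^{k+1}},\qquad \chi=\int\Big(\frac{d\mu_m}{d\mu_z}\Big)^2d\mu_z.
\ee
If $\mu$ has finite support, a sequence $Q_n$ with fixed memory $k$ is asymptotically efficient if and only if \emph{(ii)} holds and $\max|W_n-\tau_z(M_n)|\to0$, the maximum being over the support of $P_n$.
\end{theorem}

The equivalence of (ii) and (iii) is the known criterion for one tilting \cite{sadowsky96,dm}. The new point is that (ii) governs all samplers with bounded memory.

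\begin{proof}
We begin with \eqref{eqexplow}. Take $z',m'\in B^\circ\cap\cC$ near $z,m$, and $t\in[0,1]$. The law $\nu_n=(1-t)\mu_{z'}^{\otimes n}+t\mu_{m'}^{\otimes n}$ satisfies $\nu_n(A_n)\to1$ and
\[
\tfrac1nD(\nu_n\|P_n)\le(1-t)I(z')+tI(m').
\]
By (E2) and the chain rule, each term of $D_k(\nu_n)$ is at most $\tau_z((1-t)z'+tm')+D(\nu_{k+1}\|\mu_z^{\otimes(k+1)})$. Bound this last relative entropy by the chi-square divergence, which is continuous in $(z',m')$ and equals $t^2(\chi^{k+1}-1)$ at $(z,m)$. Letting $(z',m')\to(z,m)$ in \eqref{eqtest} gives $\lo_k\ge t\delta-t^2\chi^{k+1}$. Since $\delta\le I(m)-\tau_z(m)=D(\mu_m\|\mu_z)\le\log\chi$, we may take $t=\delta/(2\chi^{k+1})$. This proves \eqref{eqexplow}.

If (ii) fails, then for any $z\in\cZ$ Assumption~\ref{a2} provides $m\in B^\circ\cap\cC$ with $\delta>0$. Thus (i) implies (ii). The second moment under $\mu_z^{\otimes n}$ is $\EX_P[e^{-n\tau_z(M_n)}\idf_{A_n}]$. Cram\'er's upper bound for the tilt of $\mu$ by $-\theta_z$ shows that it decays at rate at least $\inf_{\bar B}(I+\tau_z)$. So (ii) implies (iii), which implies (i). Under (ii), every $z'\in\cZ$ has $\tau_z(z')\ge I(z')$, and strict convexity gives $z'=z$.

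Suppose now that $\mu$ has finite support. The stated conditions are sufficient, since $Q_n$ and the tilting then have the same second moment up to a factor $e^{o(n)}$. Conversely, let $Q_n$ be efficient, so that (ii) holds. Choose $z_n\to z$ in $B^\circ\cap\cC$ so slowly that $\mu_{z_n}^{\otimes n}(A_n)\to1$, and let $\nu_n=\mu_{z_n}^{\otimes n}(\cdot\mid A_n)$. Then $D(\nu_n\|P_n)=nc+o(n)$. By \eqref{eqgibbs} at $t=-2$,
\[
D(\nu_n\|Q_n)\le2D(\nu_n\|\pi_n)+n\Delta_n(Q_n)=o(n).
\]
For a value $v$ of $X_{i-k}^{i-1}$, let $\alpha_{i,v}$ and $\beta_{i,v}$ be the conditional laws of $X_i$ under $\nu_n$ and $Q_n$. Uniformly in $i$ and $v$, the $\nu_n$-probability of $v$ is bounded below for large $n$, and $\alpha_{i,v}\to\mu_z$. The chain rule and convexity thus give $\sum_{i,v}D(\alpha_{i,v}\|\beta_{i,v})=o(n)$.

Now $D(\alpha\|\beta)=\sum_x\alpha(x)(e^{t_x}-1-t_x)$ with $t_x=\log(\beta(x)/\alpha(x))$, and $e^t-1-t\ge\frac13\min(t^2,|t|)$. Hence $\max_x|t_x|\le C(D(\alpha\|\beta)^{1/2}+D(\alpha\|\beta))$ when the atoms of $\alpha$ are bounded below. By the Cauchy--Schwarz inequality,
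\[
\sum_i\max_{v,x}\Big|\log\frac{\beta_{i,v}(x)}{\mu_z(x)}\Big|=o(n),
\]
which gives $\max|W_n-\tau_z(M_n)|\to0$.
\end{proof}

\subsection{The cost of finite memory}

When condition (ii) fails, the gap is positive for every $k$. Its size depends on the curvature of $B$.

\begin{assumption}\label{a3}
Each $z\in\cZ$ has a neighbourhood in which $\bar B=\{f\ge0\}$ and $\{f>0\}\subset B^\circ$, for a $C^2$ function $f$ with $\nabla f(z)\ne0$.
\end{assumption}

Since $z$ minimizes $I$ on $\bar B$, we have $f(z)=0$ and we may normalize $f$ so that $\nabla f(z)=\theta_z$. The \emph{relative curvatures} $\rho_1(z),\dots,\rho_{d-1}(z)$ are the eigenvalues of $f''(z)$ relative to $I''(z)$, both forms being restricted to $\theta_z^\perp$. They do not depend on $f$ or on the choice of linear coordinates. They are at most $1$ by minimality, equal $0$ for a half-space, and equal $1$ for $B=\{I\ge c\}$. Set
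\be\label{eqGamma}
\Gamma(B)=\frac14\max_{z\in\cZ}\sum_{j=1}^{d-1}\arcsin^2\big((2\rho_j(z)-1)_+\big).
\ee

This constant comes from a Gaussian problem, solved in Appendix~\ref{appgauss}. We write $\gamma$ for the standard normal law in any dimension. For integers $r\ge1$ and real $\rho\le1$, let
\be\label{eqG}
G_r(\rho)=-(2r+1)\log\cos\frac{\arcsin((2\rho-1)_+)}{2r+1}.
\ee
Note that $rG_r(\rho)\to\frac14\arcsin^2((2\rho-1)_+)$ as $r\to\infty$.

\begin{lemma}\label{lemgauss}
Over real pairs $(y,Z)$ that are stationary with mean $y$ and have $\cD_\infty(Z\|\gamma)<\infty$,
\[
\sup\big\{\rho\,\EX[y^2]-\cD_\infty(Z\|\gamma)-\cD_r(Z\|\gamma)\big\}=G_r(\rho).
\]
The supremum is approached by processes $Z_i=y+\xi_i$, where $y$ takes finitely many values and $\xi$ is an independent centered Gaussian process with a continuous positive spectral density.
\end{lemma}

Let $\Pi$ be the Euclidean projection onto $K$. For $m\in\bar B$, the point $z=\Pi m$ lies on $\Sigma$, and $s=m-z$ is a nonnegative multiple of $\theta_z$. By compactness and Taylor's formula, there is $a>0$ such that, for all $z'\in\Sigma$ close enough to $z$,
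\be\label{eqgeom}
\begin{gathered}
\theta_{z'}\cdot s\ge a|s|,\\
\tau_{z'}(m)=c+\theta_{z'}\cdot s-\tfrac12(z-z')\cdot I''(z')(z-z')+O(|z-z'|^3),
\end{gathered}
\ee
uniformly in $m$. The next lemma treats pairs for which $z$ is confined to the central limit scale.

\begin{lemma}\label{lemlocal}
Let Assumptions~\ref{a1}--\ref{a3} hold and fix $R>0$. As $k\to\infty$,
\[
\cD_\infty(X)+\cD_k(X)\ge2c-\frac{\Gamma(B)+o(1)}k,
\]
uniformly over admissible pairs for which $\Pi m$ takes values in a set of diameter at most $R/\sqrt k$.
\end{lemma}

\begin{proof}
Take such pairs along a sequence $k\to\infty$, and put $E_k=\cD_\infty(X)+\cD_k(X)-2c$. We must show that $\liminf kE_k\ge-\Gamma(B)$. Passing to a subsequence, we may assume that $E_k<0$, that $kE_k$ has a limit in $[-\infty,0]$, and that the range of $z=\Pi m$ shrinks to a point $z_*\in\Sigma$.

Change coordinates linearly so that $I''(z_*)$ is the identity and $\theta_{z_*}$ points along the last axis. The decomposition $m=z+s$ is carried along, and \eqref{eqgeom} persists with other constants. Near $z_*$, write $\Sigma$ as a graph $z=\sigma(u)$, where $u$ consists of the first $d-1$ coordinates of $z-z_*$. Let $\bar u=\EX[u]$ and $z_k=\sigma(\bar u)$. By (E2) and \eqref{eqgeom},
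\be\label{eqEk}
E_k=\cD_\infty(X\|\mu_{z_k})+\cD_k(X\|\mu_{z_k})+2\EX[\theta_{z_k}\cdot s]-\EX|u-\bar u|^2+o(1/k).
\ee
The first three terms are nonnegative, so each is $O(1/k)$. In particular $\EX|s|=O(1/k)$, and therefore $z_*\in\cZ$. Rotate the first $d-1$ axes to diagonalize $f''(z_*)$ on the tangent plane, and write $\rho_j=\rho_j(z_*)$.

The function $g=-f\circ\sigma$ is nonnegative, because $\Sigma$ does not meet $B^\circ$. It equals $(I-c-f)\circ\sigma$, and $I-f$ is critical at $z_*$. Hence $g(0)=0$ and $g''(0)=\operatorname{diag}(1-\rho_j)$. Let $\eta_k\to0$ be the supremum of $g(u)/a$ over the range of $u$. If $|s|\ge\eta_k$, then $g(u)\le\theta_{z_k}\cdot s$. If $|s|<\eta_k$, then
\[
g(u)\le f(z+s)-f(z)=(1+o(1))\,\theta_{z_k}\cdot s.
\]
Expanding $g$ about $\bar u$ gives $\EX[g(u)]\ge\frac12\sum_j(1-\rho_j)\var(u_j)-o(1/k)$. So \eqref{eqEk} implies
\be\label{eqEk2}
E_k\ge\cD_\infty(X\|\mu_{z_k})+\cD_k(X\|\mu_{z_k})-\sum_j\rho_j\var(u_j)-o(1/k).
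\ee

Fix $r\ge1$ and let $\ell=\lfloor k/(r+1)\rfloor$. Put $y=\sqrt\ell\,(u-\bar u)$, which is bounded uniformly in $k$. Let $Z_i$ consist of the first $d-1$ coordinates of
\[
\ell^{-1/2}\sum_{t=i\ell+1}^{(i+1)\ell}(X_t-z_k).
\]
Let $\gamma_k$ be the law that $Z_0$ would have if the $X_t$ were i.i.d.\ with law $\mu_{z_k}$. Its moment generating function converges everywhere to that of $\gamma$. By data processing and the chain rule,
\[
\cD_r(Z\|\gamma_k)\le\ell\,\cD_k(X\|\mu_{z_k}),\qquad \cD_\infty(Z\|\gamma_k)\le\ell\,\cD_\infty(X\|\mu_{z_k})=O(1).
\]
By (E3), $Z_0$ is uniformly integrable. Also $\EX\big|\EX[Z_0\mid m]-y\big|\le\sqrt\ell\,\EX|s|\to0$. A subsequence of $(y,Z)$ thus converges in law to a stationary pair with mean $y$, which we denote by the same letters. Lower semicontinuity in \eqref{eqEk2} gives, along this subsequence,
\[
\liminf\ell E_k\ge\cD_\infty(Z\|\gamma)+\cD_r(Z\|\gamma)-\sum_j\rho_j\EX[y_j^2].
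\]
Since $\gamma$ is a product, (E1) shows that each $\cD_i(Z\|\gamma)$ is at least the sum of its values on the coordinate processes. Lemma~\ref{lemgauss} then yields $\lim kE_k\ge-(r+1)\sum_jG_r(\rho_j)$. Let $r\to\infty$.
\end{proof}

\begin{theorem}\label{thmsharp}
Under Assumptions~\ref{a1}--\ref{a3},
\be
\lim_{k\to\infty}k\,\lo_k=\lim_{k\to\infty}k\,\up_k=\Gamma(B).
\ee
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Lemma~\ref{lemstat}, we need only consider admissible pairs with $\cD_\infty(X)+\cD_k(X)\le2c$. Put $z=\Pi m$ and $\varepsilon=\cD_\infty(X)-c$. Below, $k$ is large and $C$ denotes constants depending only on $\mu$ and $c$. The plan is to show that $z$ can be estimated from half a window, and then to condition on a cell containing $z$.

Let $z'\in\Sigma$ be a finite-valued function of $z$ with $|z'-z|\le\eta$, where $\eta$ is small. By (E4), (E2) and \eqref{eqgeom},
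\[
\cD_\infty(X\mid z'\,\|\,\mu_{z'})\le\varepsilon+C\eta^2.
\]
Letting $\eta\to0$ shows that $\varepsilon\ge0$. Now take $\eta=k^{-1/2}$ and $j=\lceil k/2\rceil$, and let $\hat z=\Pi(\frac1j\sum_{i=1}^jX_i)$. Given $z'$, the law of $X_1^j$ has average relative entropy at most $j(\varepsilon+C/k)$ with respect to $\mu_{z'}^{\otimes j}$. The map $\Pi$ is a contraction with bounded range. Chernoff's bound therefore shows that the expectation of $\exp(j|\hat z-z'|^2/C)$ under $\mu_{z'}^{\otimes j}$ is at most $2$, uniformly in $z'\in\Sigma$. By (E3),
\be\label{eqest}
\EX|\hat z-z|^2\le C(\varepsilon+1/k).
\ee

Fix $R\ge1$ and consider a cubic grid of side $R/\sqrt k$. Let $J,\hat J\in\mathbb Z^d$ index the cells containing $z$ and $\hat z$. The average of $\EX|J-\hat J|_1$ over translations of the grid is $R^{-1}\sqrt k\,\EX|z-\hat z|_1$. We fix a translation that does at least as well.

For every $t>0$, the Shannon entropy of a variable $Y\in\mathbb Z^d$ satisfies
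\[
\Ent(Y)\le t\,\EX|Y|_1+d\log\coth(t/2)\le t\,\EX|Y|_1+2d/t,
\]
so $\Ent(Y)\le(8d\,\EX|Y|_1)^{1/2}$. With \eqref{eqest}, this gives
\[
\Ent(J\mid X_1^j)\le\Ent(J-\hat J)\le CR^{-1/2}(1+k\varepsilon)^{1/4}.
\]
For $\beta\in(0,1/2]$ and $k'=\lceil(1-\beta)k\rceil\ge j$, property (E4) now yields
\be\label{eqloc}
\cD_k(X)\ge\cD_{k'}(X\mid J)-\frac{C(1+k\varepsilon)^{1/4}}{\beta k\sqrt R}.
\ee

We use \eqref{eqloc} twice. First take $R=1$ and $\beta=1/2$. Choosing a point of $\Sigma$ in each cell that meets $\Sigma$, we get $\cD_{k'}(X\mid J)\ge c-C/k$ from (E2) and \eqref{eqgeom}. Since $\cD_k(X)\le c-\varepsilon$, it follows that $k\varepsilon\le C+C(1+k\varepsilon)^{1/4}$. Hence $k\varepsilon\le C$.

Next take arbitrary fixed $R$ and $\beta$. Conditionally on $J$, the pair is admissible and Lemma~\ref{lemlocal} applies with memory $k'$. Since $\cD_\infty(X)=\cD_\infty(X\mid J)$, we obtain
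\[
\cD_\infty(X)+\cD_k(X)\ge2c-\frac{\Gamma(B)+o(1)}{k'}-\frac C{\beta k\sqrt R},
\]
uniformly over the pairs considered. Thus $\limsup k\up_k\le\Gamma(B)/(1-\beta)+C/(\beta\sqrt R)$. Let $R\to\infty$ and then $\beta\to0$.

\medskip
\emph{Lower bound.} Fix $z_*\in\cZ$ and use the coordinates of the proof of Lemma~\ref{lemlocal}, with last basis vector $e_d$. Then $\mu_*=\mu_{z_*}$ has identity covariance. Fix $r\ge1$ and $\eta>0$. Use Lemma~\ref{lemgauss} independently in the first $d-1$ coordinates, and standard white noise in the last. This gives a finite-valued $y\perp e_d$ and an independent ergodic Gaussian process $\xi$ in $\reals^d$ such that
\be\label{eqnearopt}
\sum_j\rho_j\EX[y_j^2]-\cD_\infty(y+\xi\|\gamma)-\cD_r(y+\xi\|\gamma)\ge\sum_jG_r(\rho_j)-\eta.
\ee
We turn this process into a test law for \eqref{eqtest}.

Let $\ell=\lceil k/r\rceil$. By the central limit theorem, a block $X_1^\ell$ of law $\mu_*^{\otimes\ell}$ can be coupled with a vector $Y$ of law $\gamma$ so that $\ell^{-1/2}\sum_{i\le\ell}(X_i-z_*)-Y\to0$ in probability. All moments being bounded, this convergence holds in every $L^p$. Let $\kappa_\ell$ be the conditional law of the block given $Y$. It is a Markov kernel that maps $\gamma$ to $\mu_*^{\otimes\ell}$.

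For $v\in\reals^d$, let $m_\ell(v)$ be the expected average of the block produced by $\kappa_\ell$ from the input $v+\xi_0$. For some $q>1$, the density of this input with respect to $\gamma$ lies in $L^q(\gamma)$ and depends continuously on $v$ in that space. By H\"older's inequality, $m_\ell$ is continuous and
\[
\sqrt\ell\,(m_\ell(v)-z_*)\to v\quad\text{locally uniformly}.
\]
So $\sqrt\ell\,f(m_\ell(y+te_d))\to|\theta_{z_*}|\,t$, locally uniformly in $t$. By the intermediate value theorem, for each value of $y$ there are $t_\ell(y)\to0$ such that $m=m_\ell(y+t_\ell(y)e_d)$ satisfies $f(m)=\ell^{-2}$ for large $\ell$. Then $m\in B^\circ$, and Taylor's formula for $f$ gives
\be\label{eqmean}
\tau_{z_*}(m)=c-\frac1{2\ell}\sum_j\rho_jy_j^2+o(1/\ell).
\ee

Feed the inputs $Z_i=y+t_\ell(y)e_d+\xi_i$ independently through $\kappa_\ell$ and concatenate the blocks. Let $\nu_n$ be the law of the first $n$ variables. Given $y$, the blocks are stationary and ergodic. Hence $M_n\to m$ almost surely and in $L^1$, and $\nu_n(A_n)\to1$.

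The $k$ predecessors of a variable lie in its own block and the $r$ preceding ones. By (E1), the terms of $D_k(\nu_n)$ that belong to one block, computed with reference law $\mu_*$, sum to at most $\cD_r(Z\|\gamma)$. Likewise $D(\nu_n\|\mu_*^{\otimes n})\le\lceil n/\ell\rceil\cD_\infty(Z\|\gamma)$. Returning to the reference law $\mu$ by (E2), we get from \eqref{eqtest}
\[
\lo_k\ge2c-2\EX[\tau_{z_*}(m)]-\frac1\ell\big\{\cD_\infty(Z\|\gamma)+\cD_r(Z\|\gamma)\big\}.
\]
By (E5), replacing $Z$ by $y+\xi$ changes the braces by $o(1)$ as $\ell\to\infty$. Since $k/\ell\to r$, \eqref{eqnearopt} and \eqref{eqmean} give $\liminf k\lo_k\ge r(\sum_jG_r(\rho_j)-\eta)$. Let $\eta\to0$, then $r\to\infty$, and maximize over $z_*$.
\end{proof}

\subsection{Interpretation and special cases}

When $\Gamma(B)>0$, the best sampler with memory $k$ needs $\exp\{n(\Gamma(B)+o(1))/k\}$ runs for a given relative variance, where $n\to\infty$ first and then $k\to\infty$. The minimizers need not be isolated or nondegenerate. Only directions with $\rho_j>1/2$ contribute. The value $1/2$ is the known local threshold for the tilting, obtained by expanding condition (ii) to second order; see \cite{li} for Gaussian models. Theorem~\ref{thmsharp} gives the cost of exceeding it.

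Some consequences need no smoothness of $B$.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1} and \ref{a2}:

\emph{(a)} $\limsup_kk\up_k\le(d-1)\pi^2/16$, and $k\up_k$ converges to this value for $B=\{I\ge c\}$.

\emph{(b)} For any $k_n\to\infty$, some sequence of samplers with memory $k_n$ is asymptotically efficient.

\emph{(c)} If $d=1$, there is $a>0$ such that $\up_k\le2e^{-ak/2}$ for all $k\ge1$.
\end{corollary}

\begin{proof}
The set $\{I\ge c\}$ contains $B$, has the same rate $c$, and satisfies Assumptions~\ref{a2} and \ref{a3} with all $\rho_j=1$. Second moments increase with the set, so (a) follows. For (b), note that $\limsup_n\Delta_{n,k_n}\le\up_k$ for every $k$.

For (c), take an admissible pair with $\varepsilon=\cD_\infty(X)-c$ finite. The variable $J=\Pi m$ takes values in the two-point set $\Sigma$, and $\tau_J(m)\ge c$. Hence $\cD_\infty(X\mid J\,\|\,\mu_J)\le\varepsilon$ and $\cD_j(X\mid J)\ge c$ for all $j$.

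Let $j=\lceil k/2\rceil$ and guess $J$ as the point of $\Sigma$ nearest to the average of $X_1^j$. Under $\mu_J^{\otimes j}$ the error probability is at most $e^{-2aj}$, for some $a>0$. By (E3), the actual error probability $p$ satisfies $ajp\le j\varepsilon+e^{-aj}$. The binary entropy of $p$ is at most $ajp+e^{-aj}$, so $\Ent(J\mid X_1^j)\le j\varepsilon+2e^{-aj}$. As $k-j+1\ge j$, (E4) gives $\cD_k(X)\ge c-\varepsilon-2e^{-aj}$. Now apply Lemma~\ref{lemstat}.
\end{proof}

\section{Examples}
\label{secex}

\subsection{Two-sided Gaussian event}

Let $\mu=\mathcal N(0,1)$ and $B=(-\infty,-b]\cup[1,\infty)$ with $b>1$. It is shown in \cite{gt} that a product sampler $\mathcal N(z,1)^{\otimes n}$ is efficient only for $z=1$ and $b\ge3$. For $1<b<3$, \eqref{eqexplow} with $z=1$, $m=-b$ and Corollary~\ref{cor}(c) give, for $k\ge1$,
\be
\frac{(b+1)^2(3-b)^2}{16}\,e^{-(k+1)(b+1)^2}\le\lo_k\le\up_k\le2e^{-ak/2}.
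\ee
The threshold $b=3$ thus applies to all Markov samplers of finite order, Gaussian or not. Below it, the best gap is exponentially small in the order.

\subsection{Exterior of a ball}

Let $\mu$ be standard normal on $\reals^d$ with $d\ge2$, and let $B=\{m:|m+(R-1)e_d|\ge R\}$ with $R\ge1$. Then $c=1/2$, and the relative curvatures at every minimizer equal $1/R$. Condition (ii) at $z=e_d$ reads $|m+e_d|\ge2$ on $B$, so the tilting is efficient when $R\ge2$. For $1\le R<2$,
\be
\lo_k\sim\up_k\sim\frac{d-1}{4k}\arcsin^2\Big(\frac2R-1\Big).
\ee
For $1<R<2$ the minimizer is unique and nondegenerate, and the gap still decays only as $1/k$.

\subsection{Likelihood ratio statistic}

Consider i.i.d.\ letters from an alphabet of size $d+1\ge3$, with positive probabilities. Let $X_i\in\reals^d$ list the indicators of the first $d$ letters. Then $I(M_n)$ is the relative entropy of the empirical distribution, and $P_n(I(M_n)\ge c)$ is the tail probability of the likelihood ratio goodness-of-fit test. Our assumptions hold if $0<c<-\log(1-p_{\min})$, where $p_{\min}$ is the smallest letter probability. The best gap is then asymptotic to $(d-1)\pi^2/(16k)$, whatever the letter probabilities and the level $c$ in this range.

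\medskip
Three questions remain open here. Our upper bounds come from duality and do not provide explicit kernels. The exact exponential rate in dimension one is not determined. Finally, Theorems~\ref{thmbdd} and \ref{thmsharp} are proved for independent variables only, although Theorem~\ref{thmgen} also covers Markov chains and diffusions.

\appendix

\section{Relative entropy}
\label{appent}

We use the following facts; see \cite{pw} for (E1) and (E3). Mutual information is denoted by $\MI$.

\medskip\noindent\textbf{(E1)} The quantity $D(U\mid Y\,\|\,\mu)$ is the relative entropy of the law of $(U,Y)$ with respect to the product of $\mu$ and the law of $Y$. It is therefore convex and weakly lower semicontinuous, jointly in $\mu$ and the law of $(U,Y)$. It does not increase when one Markov kernel is applied to $U$ and $\mu$ and, independently, another to $Y$. Moreover,
\begin{align*}
D(U\mid Y,J\,\|\,\mu)&=D(U\mid Y\,\|\,\mu)+\MI(U;J\mid Y),\\
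D(U,U'\mid Y\,\|\,\mu\otimes\mu')&=D(U\mid Y\,\|\,\mu)+D(U'\mid U,Y\,\|\,\mu').
\end{align*}
In particular, $\cD_j$ is nondecreasing in $j$, and the relative entropy of $j$ consecutive variables is at most $j\cD_\infty$.

\medskip\noindent\textbf{(E2)} For integrable $U$ and $z\in\cC$, $D(U\mid Y\,\|\,\mu)=D(U\mid Y\,\|\,\mu_z)+\EX[\tau_z(U)]$. This follows from $d\mu_z/d\mu=e^{\tau_z}$.

\medskip\noindent\textbf{(E3)} We have $\EX_\nu[g]\le D(\nu\|P)+\log\EX_P[e^g]$ whenever the right-hand side is finite, and $D(\nu\|P)$ is the supremum of $\EX_\nu[g]-\log\EX_P[e^g]$ over bounded $g$. Taking $g(x)=t|x|\idf_{|x|>a}$ shows that a family of laws is uniformly integrable if it has bounded relative entropy with respect to laws whose exponential moments of each order are uniformly bounded.

\medskip\noindent\textbf{(E4)} Let $J$ take finitely many values, let the law of $(J,X)$ be invariant under shifts of $X$, and let $\cD_\infty(X)<\infty$. Then $\cD_\infty(X\mid J)=\cD_\infty(X)$ and, for $j\le k$,
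\[
\cD_k(X)\ge\cD_j(X\mid J)-\frac{\Ent(J\mid X_1^j)}{k-j+1}.
\]
Indeed, $\cD_i(X\mid J)-\cD_i(X)=\MI(X_{i+1};J\mid X_1^i)$, and these terms sum over $i\ge j$ to at most $\Ent(J\mid X_1^j)$. So they tend to zero. The inequality follows by averaging over $j\le i\le k$ and using monotonicity.

\medskip\noindent\textbf{(E5)} Let $\xi$ be a centered stationary Gaussian process with nondegenerate marginals and $\cD_\infty(\xi\|\gamma)<\infty$, and let $y$ be independent of $\xi$. If $y$ is finite-valued, (E4) and (E2) give
\[
\cD_\infty(y+\xi\|\gamma)=\tfrac12\EX|y|^2+\cD_\infty(\xi\|\gamma).
\]
Also, $\cD_r(y+\xi\|\gamma)$ is continuous under $L^2$ convergence of $y$. To see this, let $Y=(y+\xi_1,\dots,y+\xi_i)$. The sum of $\MI(y;Y)$ and the relative entropy of $Y$ with respect to $\gamma$ equals $\frac12\EX|Y|^2$ plus a constant. Both terms are lower semicontinuous and their sum is continuous, so each is continuous. Finally, $\cD_r$ is the difference of these relative entropies for $i=r+1$ and $i=r$.

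\section{The Gaussian problem}
\label{appgauss}

We prove Lemma~\ref{lemgauss}. Since $G_r$ is continuous and $\EX[y^2]\le\EX[Z_0^2]<\infty$, the case $\rho=1$ follows by letting $\rho\uparrow1$. Assume for now that $1/2<\rho<1$. Brackets $\langle\cdot\rangle$ denote the average over a period in $\omega$.

\subsection{An extremal polynomial}

Let $N=2r+1$, $\psi=N^{-1}\arcsin(2\rho-1)$ and $x=\cos\psi\cos(\omega/2)$. With the Chebyshev polynomials $T_N$ and $U_{N-1}$, define
\[
\phi(\omega)=\sin\psi\;U_{N-1}(x),\qquad \Psi(\omega)=T_N(x)+i\cos\psi\sin(\omega/2)\,U_{N-1}(x).
\]
As $U_{N-1}$ is even, $\phi$ is a cosine polynomial of degree $r$ in $\omega$, and $\phi(0)=\sin N\psi=2\rho-1$. The identity $T_N^2+(1-x^2)U_{N-1}^2=1$ gives $|\Psi|^2=1-\phi^2$. The function $\Psi$ has no real zero: $T_N$ and $U_{N-1}$ have no common zero, and $|\Psi|=\cos N\psi>0$ when $\sin(\omega/2)=0$. Thus $|\phi|<1$.

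In the variable $\zeta=e^{i\omega/2}$, the function $\zeta^N\Psi$ is a polynomial of degree $2N$ with leading coefficient $\cos^N\psi$. It equals $\zeta^{2N}$ at $\psi=0$, and no zero crosses the unit circle while $0\le\psi<\pi/(2N)$. So all its zeros lie in the open unit disc. Jensen's formula gives
\be\label{eqjensen}
\tfrac12\langle\log(1-\phi^2)\rangle=N\log\cos\psi=-G_r(\rho).
\ee

The location of the zeros also shows that $1/\Psi$ contains only the powers $\zeta^{-j}$ with $j\ge N$. Therefore
\[
\frac{\phi\sin(\omega/2)}{1-\phi^2}=-\tan\psi\;\operatorname{Im}\frac1\Psi
\]
is orthogonal to $\sin((j-\frac12)\omega)$ for $1\le j\le r$. Equivalently, $b=\langle2\phi\cos(j\omega)/(1-\phi^2)\rangle$ does not depend on $j\in\{0,\dots,r\}$. It is positive, since $b\,\phi(0)=\langle2\phi^2/(1-\phi^2)\rangle$. We conclude that the measures
\be\label{eqmeasures}
F_*=\frac1{1+\phi}\frac{d\omega}{2\pi}+b\,\delta_0\qquad\text{and}\qquad\frac1{1-\phi}\frac{d\omega}{2\pi}
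\ee
have the same Fourier coefficients up to order $r$.

\subsection{The inequality}

Let $F$ be the uncentered spectral measure of $Z$, so that $\EX[Z_0Z_j]=\int e^{ij\omega}dF$. Let $F'$ be the density of its absolutely continuous part with respect to $d\omega/2\pi$. By Jensen's inequality,
\[
F(\{0\})=\lim_{n\to\infty}\EX\Big[\Big(\frac1n\sum_{i=1}^nZ_i\Big)^2\Big]\ge\EX[y^2].
\]
Let $\sigma_j^2$ be the least mean square error in predicting $Z_0$ by a linear combination of $Z_{-j},\dots,Z_{-1}$. Gaussian laws maximize differential entropy for a given second moment, so
\be\label{eqmaxent}
\cD_j(Z\|\gamma)\ge\tfrac12\big(\EX[Z_0^2]-1-\log\sigma_j^2\big),\qquad j\le\infty,
\ee
with equality for centered Gaussian processes.

We use two classical results \cite{gs}. The Szeg\H{o}--Kolmogorov formula states that $\log\sigma_\infty^2=\langle\log F'\rangle$. The Fej\'er--Riesz theorem gives real $a_j$ such that
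\[
1-\phi=\kappa\Big|1-\sum_{j=1}^ra_je^{ij\omega}\Big|^2,\qquad\log\kappa=\langle\log(1-\phi)\rangle.
\]
Hence $\kappa\sigma_r^2\le\int(1-\phi)\,dF$. Applying $\log t\le t-1$ to $\kappa\sigma_r^2$ and to $(1+\phi)F'$, and using $1+\phi(0)=2\rho$, we obtain
\be\label{eqtwo}
\begin{aligned}
\log\sigma_r^2&\le\int(1-\phi)\,dF-1-\langle\log(1-\phi)\rangle,\\
\log\sigma_\infty^2&\le\int(1+\phi)\,dF-2\rho F(\{0\})-1-\langle\log(1+\phi)\rangle.
\end{aligned}
\ee
Adding these inequalities and using \eqref{eqjensen} and \eqref{eqmaxent} gives
\[
\cD_\infty(Z\|\gamma)+\cD_r(Z\|\gamma)\ge\rho F(\{0\})-G_r(\rho)\ge\rho\,\EX[y^2]-G_r(\rho).
\]
For $\rho\le1/2$, the same argument with $\phi=0$ bounds the left-hand side below by $\frac12\EX[y^2]$, as required.

\subsection{Sharpness}

For $\rho\le1/2$, take $y=0$ and standard white noise. For $1/2<\rho<1$, take $Z=y+\xi$, where $y$ has law $\mathcal N(0,b)$ and $\xi$ is an independent centered Gaussian process with spectral density $1/(1+\phi)$. Its spectral measure is $F_*$, so the second line of \eqref{eqtwo} is an equality.

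By \eqref{eqmeasures}, $Z$ has the same covariances up to lag $r$ as the autoregression of order $r$ with spectral density $1/(1-\phi)$. Hence $\kappa\sigma_r^2=1=\int(1-\phi)\,dF_*$, and the first line is an equality too. The value $G_r(\rho)$ is therefore attained.

Equality in \eqref{eqmaxent} also shows that $\cD_\infty(Z\|\gamma)=\frac12\EX[y^2]+\cD_\infty(\xi\|\gamma)$. By (E5), replacing $y$ with finite-valued approximations in $L^2$ changes the value arbitrarily little. This completes the proof. \qed

\end{document}
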